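# Exact Conditions for the Strong Convergence of Exponential Averaging with Decaying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhne and Schiela proved that exponential averaging with gains $n^{-p}$, $p\in(\frac12,1]$, converges almost surely along trajectories of a measure preserving map, if the observable is bounded from below and has summable autocorrelations. We replace these three assumptions by one condition, which couples the gains, the decay of correlations and the lower tail of the observable. For regular data the condition is necessary and sufficient, and it also determines the almost sure rate. A second, more restrictive condition is exact for non-stationary observations. We further settle the case $p=\frac12$, which they left open: the averages can diverge almost surely for pairwise independent signs observed along a Bernoulli shift.

**Keywords.** exponential moving averages, strong law of large numbers, decay of correlations, stationary sequences

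## 1. Introduction

A running estimate for the common mean $\eta$ of noisy observations $X_1,X_2,\dots$ is often computed by the recursion
$$
\widehat\tau_n=(1-a_n)\widehat\tau_{n-1}+a_nX_n. \tag{1.1}
$$
A constant *gain* $a_n$ gives the exponential moving average (EMA), which forgets quickly but remains noisy. The gain $1/n$ gives the arithmetic mean, which removes the noise but forgets slowly. One would like to know how large the gains may be before almost sure convergence is lost.

Köhne and Schiela [KS] studied $a_n=n^{-p}$ under the name $p$-EMA. They prove $\widehat\tau_n\to\eta$ almost surely, provided that

1. $p\in(\frac12,1]$, or more generally the weights form an *averaging scheme*;
2. the autocorrelations are absolutely summable;
3. the observations are bounded from below.

They treat general dependent sequences first, and then observations $X_n=g\circ\theta^{n-1}$ along trajectories of a measure preserving map $\theta$. They give a counterexample for $p<\frac12$, leave $p=\frac12$ open, and expect square summability of the gains to be the decisive property.

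Several other results bear on the problem. For independent, identically distributed (iid) observations, the corresponding Riesz means converge exactly when $\mathbb E|X_1|^{1/p}<\infty$ [BT]. Martingale difference noise, including a counterexample at the critical exponent, is treated in [N].

If only correlations are controlled, the known tools address two extreme cases. Under assumptions 2 and 3, the monotonicity argument of Etemadi [E] shows that $\sum a_n^2<\infty$ suffices. Without assumption 3, the Rademacher–Menshov theorem requires $\sum a_n^2\log^2n<\infty$. Extensions and sharpness results of this second kind are due to Tandori [T], to Gaposhkin [G1, G2] for wide-sense stationary sequences, and to Lee [L] for the Gál–Koksma lemma.

Along trajectories more is true. Building on [ZW], Cuny [C, Theorem 4.5] showed that centred ergodic sums with variance $O(n)$ are $o(\sqrt n\log n(\log\log n)^\gamma)$ almost surely for $\gamma>\frac12$. Summation by parts transfers this bound to (1.1).

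We determine the exact trade-off between all three assumptions. For summable correlations and sufficiently regular gains (see Section 4), convergence is guaranteed if and only if the following series is finite.

| Lower tail | Along trajectories | Without stationarity |
|---|---|---|
| bounded | $\sum a_n^2$ | $\sum a_n^2$ |
| exponential or Gaussian | $\sum a_n^2\log\log n$ | $\sum a_n^2(\log\log n)^2$ |
| polynomial or unrestricted | $\sum a_n^2\log n$ | $\sum a_n^2\log^2n$ |

Sufficiency in the first row and the lower right entry are classical, and sufficiency in the lower left entry is close to Cuny's theorem. Our main result, Theorem 2.8, covers the whole scale of lower tails between these extremes. It allows non-summable correlations and a prescribed rate of convergence. Its converse is realised by observables of a Bernoulli shift.

Section 2 states the two criteria and proves that they are sufficient. Section 3 proves necessity and settles $p=\frac12$. Section 4 derives explicit tests and applies them to $p$-EMA.

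## 2. Convergence of Weighted Averages

We write $f\lesssim g$ if $f\le Cg$ with a constant independent of the running indices, and $f\asymp g$ if also $g\lesssim f$. *Stationary* always means strictly stationary. Up to equality in law, the stationary sequences are exactly those of the form $g\circ\theta^{n-1}$.

### 2.1. Gains, Autocorrelations and Lower Tails

Throughout, $(b_n)$ is positive and non-decreasing, $A_n=b_1+\dots+b_n$, and $a_n=b_n/A_n\to0$. Then (1.1) is solved by
$$
\widehat\tau_n=\frac1{A_n}\sum_{m=1}^nb_mX_m .
$$
Put $L_n=1/a_n\in[1,n]$. Monotonicity of $(b_n)$ is equivalent to $L_{n+1}\le L_n+1$, so $p$-EMA is included for all $p\in(0,1]$. Sequences given by a formula are understood to be adjusted for small $n$ where necessary.

**Definition 2.1.** Let $\rho:\mathbb N_0\to[0,\infty)$ satisfy $\rho(0)=1$. Let $B_n\ge1$ be non-decreasing with $B_{n^2}\le B_n^2$. The class $\mathcal O(\rho,B)$ consists of all square integrable sequences $(X_n)$ with a common mean $\eta$ such that, for some constant $C>0$,
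$$
|\operatorname{Cov}(X_n,X_m)|\le C\rho(|n-m|)\quad\text{for all }n,m,\qquad \sum_n\mathbb P(X_n<-CB_n)<\infty .
$$

Along trajectories, $B_n=1$ means that $g$ is bounded from below. The choice $B_n=\log(en)$ means that the negative part $g^-$ has an exponential moment, and $B_n=n^{1/q}$ means $g^-\in L_q$. By Chebyshev's inequality, $B_n=n$ imposes no restriction.

We fix a target accuracy $\varepsilon_n\in(0,1]$; plain convergence corresponds to $\varepsilon_n=1$. Define
$$
v_i=\sum_{0\le m<2^i}\rho(m),\qquad s_n=\frac{na_n^2}{\varepsilon_n^2},\qquad I_n=\lceil\log_2L_n\rceil,\qquad D_n=\log_2\frac{B_n}{\varepsilon_n},
$$
$$
J_n(D)=\{i\in\mathbb N_0:\ 0\le I_n-i\le D\},\qquad J_n=J_n(D_n).
$$
The set $J_n$ lists the dyadic time scales between about $\varepsilon_nL_n/B_n$ and $L_n$. Note that $v_i\ge1$ is non-decreasing.

**Definition 2.2.** Condition **(T)** holds if there is a positive summable sequence $(c_i)_{i\ge0}$ with
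$$
\sup_n\ s_n\sum_{i\in J_n}\frac{v_i}{c_i}<\infty .
$$
Condition **(N)** holds if
$$
\sum_n\Theta_n<\infty,\qquad\text{where}\quad \Theta_n=\frac{a_n^2}{\varepsilon_n^2}\Big(\sum_{i\in J_n}\sqrt{v_i}\Big)^2 .
$$

Corollary 4.1 turns (T) into a series test.

**Definition 2.3.** The data are *regular* if:

- (R1) $a_n$ is regularly varying with index $-p$ for some $p\in(0,1)$;
- (R2) $\rho$ is non-increasing, and $\sum_{j:\,2^j\ge m}\rho(2^j)\lesssim\rho(m)$ for $m\ge1$;
- (R3) $\varepsilon_n$ is regularly varying, and $a_nv_{I_n}=o(\varepsilon_n^2)$.

Condition (R2) holds for $\rho=\mathbf 1_{\{0\}}$ and for $\rho(m)=(1+m)^{-\beta}$ with any $\beta>0$. It implies $v_{i+1}\le2v_i$ and $v_i=o(2^i)$. In particular, (R3) is then automatic for $\varepsilon_n=1$.

**Lemma 2.4.** *If $D_n'\ge0$ and $1+D_n'\asymp1+D_n$, then (T) and (N) are unchanged when $J_n$ is replaced by $J_n(D_n')$.*

*Proof.* The two intervals have the same right endpoint and comparable lengths. It therefore suffices to pass from an interval $J'$ to an interval $J\supset J'$ with the same right endpoint and $|J|\le C|J'|$. Monotonicity of $v$ gives $\sum_J\sqrt{v_i}\le C\sum_{J'}\sqrt{v_i}$, which settles (N).

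For (T), put
$$
c_i^*=\sup_{I\ni i}\Big(\frac1{|I|}\sum_{j\in I}\sqrt{c_j}\Big)^2, \tag{2.1}
$$
where $I$ runs over the finite intervals in $\mathbb N_0$. Then $c^*\ge c$, and $c^*$ is summable by the Hardy–Littlewood maximal inequality in $\ell_2$. For $i\in J$, the power mean inequality gives
$$
\frac1{c_i^*}\le C^2\Big(\frac1{|J'|}\sum_{j\in J'}\sqrt{c_j}\Big)^{-2}\le\frac{C^2}{|J'|}\sum_{j\in J'}\frac1{c_j}.
$$
Since $v$ is non-decreasing, $\sum_{J\setminus J'}v_i/c_i^*\le C^3\sum_{J'}v_j/c_j$. Hence $c^*$ verifies (T) for the larger intervals. ∎

### 2.2. A Pathwise Estimate

For a real sequence $(x_m)_{m\in\mathbb Z}$, let
$$
(M_ix)(t)=2^{-i}\sum_{0\le s<2^i}x_{t+s},\qquad V_i(n)=2^i\sum_{|t|\le2n}(M_ix)(t)^2 .
$$
The next lemma uses positivity on short time scales, as in Etemadi's argument, and dyadic chaining on the remaining ones.

**Lemma 2.5.** *Let $z\ge0$, and suppose $x_m\ge-z$ for $|m|\le3n$. Then, for $0\le j\le I_n$,*
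$$
\Big|\frac1{A_n}\sum_{m=1}^nb_mx_m\Big|\le z(2^j-1)a_n+2a_n\sum_{i=j}^{I_n}\sqrt{V_i(n)} .
$$

*Proof.* Let $\ell=2^j$, so that $\ell<2L_n\le2n$. Put $w(m)=b_m/A_n$ for $1\le m\le n$ and $w(m)=0$ otherwise, and define
$$
w^-(t)=\min_{0\le s<\ell}w(t+s),\qquad w^+(t)=\max_{0\le s<\ell}w(t+s).
$$
Both functions take values in $[0,a_n]$ and are supported in $[-2n,n]$. Both are non-decreasing up to some point and vanish afterwards. Moreover, $|\sum_tw^\pm(t)-1|\le(\ell-1)a_n\le2$.

For $0\le s<\ell$ we have $w^-(m-s)\le w(m)\le w^+(m-s)$, and all three terms vanish if $|m|>3n$. Multiply by $x_m+z$, sum over $m$ and average over $s$. This yields
$$
\langle w^-,M_jx\rangle-z(\ell-1)a_n\le\langle w,x\rangle\le\langle w^+,M_jx\rangle+z(\ell-1)a_n .
$$

Let $u\in\{w^-,w^+\}$. For $j\le i<I_n$,
$$
\langle u,M_ix-M_{i+1}x\rangle=\tfrac12\langle u-u(\cdot-2^i),M_ix\rangle .
$$
The function $u-u(\cdot-2^i)$ is supported in $[-2n,2n]$, is bounded by $a_n$, and has $\ell_1$-norm at most $2^{i+1}a_n$. By Cauchy–Schwarz, the last display is at most $a_n\sqrt{V_i(n)}$ in absolute value.

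Finally, $\|u\|_2^2\le3a_n\le3a_n^22^{I_n}$, so $|\langle u,M_{I_n}x\rangle|\le\sqrt3\,a_n\sqrt{V_{I_n}(n)}$. Telescoping completes the proof. ∎

We apply this to $x_m=X_m-\eta$. In the stationary case we pass to the two-sided stationary extension, and otherwise we set $x_m=0$ for $m\le0$. In both cases
$$
\mathbb E\big[2^i(M_ix)(t)^2\big]\lesssim v_i \tag{2.2}
$$
uniformly in $i$ and $t$. For $q\in\mathbb N$, write $J_n^q=J_n(2D_n+q)$.

**Lemma 2.6.** *Let $X\in\mathcal O(\rho,B)$. Suppose that, for every $q\in\mathbb N$,*
$$
\Delta_n^q:=\frac{a_n}{\varepsilon_n}\sum_{i\in J_n^q}\sqrt{V_i(n)}\to0\quad\text{almost surely.}
$$
*Then $\widehat\tau_n-\eta=o(\varepsilon_n)$ almost surely.*

*Proof.* For $n\ge3$ we have $B_{3n}\le B_n^2$. By the Borel–Cantelli lemma, there is an almost surely finite $z_0\ge0$ with $x_m\ge-z_0B_n^2$ for all $n\ge3$ and $|m|\le3n$.

Apply Lemma 2.5 with $j=\min J_n^q$. If $j=0$, the first term of the bound vanishes. Otherwise $2^ja_n\le2^{2-q}\varepsilon_n^2/B_n^2$. In either case,
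$$
|\widehat\tau_n-\eta|/\varepsilon_n\le2^{2-q}z_0+2\Delta_n^q .
$$
Let $n\to\infty$ and then $q\to\infty$. ∎

### 2.3. Dependent Observations

**Theorem 2.7.** *Let the data be regular.*

1. *If (N) holds, then $\widehat\tau_n-\eta=o(\varepsilon_n)$ almost surely for every $X\in\mathcal O(\rho,B)$.*
2. *If (N) fails, there is a centred $X\in\mathcal O(\rho,B)$ with $|X_n|\le B_n$ such that $\limsup|\widehat\tau_n|/\varepsilon_n>0$ almost surely.*

*Proof of part 1.* For $n\le m\le4n$ we have $a_m\asymp a_n$, $\varepsilon_m\asymp\varepsilon_n$, $|I_m-I_n|\lesssim1$ and $1+D_m\asymp1+D_n$. Fix $q$. The union $\widetilde J_n$ of the sets $J_m^q$, $n\le m\le4n$, contains $O(1)$ indices above $J_n$ and $O(|J_n|)$ indices below it. Since $v_i\le v_{i+1}\le2v_i$,
$$
\sum_{i\in\widetilde J_n}\sqrt{v_i}\lesssim\sum_{i\in J_n}\sqrt{v_i}.
$$
The same comparison gives $\Theta_m\asymp\Theta_n$. Therefore
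$$
\text{(N)}\iff\sum_k4^k\Theta_{4^k}<\infty. \tag{2.3}
$$
From $V_i(m)\le V_i(4n)$, (2.2) and Minkowski's inequality we obtain
$$
\mathbb E\max_{n\le m\le4n}(\Delta_m^q)^2\lesssim n\Theta_n .
$$
Summing over $n=4^k$ shows that $\Delta_m^q\to0$ almost surely, and Lemma 2.6 applies. ∎

Part 2 is proved in Section 3.3.

### 2.4. Observations Along Trajectories

For stationary observations, a single application of the ergodic theorem controls all times and all scales at once. This leads to our main result.

**Theorem 2.8.**

1. *If (T) holds, then $\widehat\tau_n-\eta=o(\varepsilon_n)$ almost surely for every stationary $X\in\mathcal O(\rho,B)$. No regularity is required.*
2. *If the data are regular and (T) fails, there is a centred observable $g$ of the Bernoulli shift $\theta$ on $[0,1]^{\mathbb Z}$ such that $X_n=g\circ\theta^{n-1}$ belongs to $\mathcal O(\rho,B)$ and*
$$
\limsup_{n\to\infty}|\widehat\tau_n|/\varepsilon_n>0\quad\text{almost surely.}
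$$
*It satisfies the two-sided bound $\sum_n\mathbb P(|g|>B_n)<\infty$. If $B\equiv1$, it can be chosen with values in $\{-1,1\}$.*

*Proof of part 1.* Fix $q$. By Lemma 2.4, some positive summable $c$ satisfies $s_n\sum_{J_n^q}v_i/c_i\lesssim1$. In particular, $s_n\lesssim c_{I_n}\to0$.

Choose a summable $\widetilde c\ge c$ with $\widetilde c_i/c_i\to\infty$. Splitting the sum at a large fixed index shows that
$$
s_n\sum_{i\in J_n^q}\frac{v_i}{\widetilde c_i}\to0 .
$$
The sequence $\Phi_t=\sum_{i\ge0}(\widetilde c_i/v_i)\,2^i(M_ix)(t)^2$ is stationary, and it is integrable by (2.2). Cauchy–Schwarz gives
$$
(\Delta_n^q)^2\le\Big(s_n\sum_{i\in J_n^q}\frac{v_i}{\widetilde c_i}\Big)\cdot\frac1n\sum_{|t|\le2n}\Phi_t .
$$
The last factor is almost surely bounded, by Birkhoff's theorem in both time directions. Lemma 2.6 concludes the proof. ∎

Part 2 is proved in Section 3.2.

## 3. On the Necessity of the Conditions

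All counterexamples follow the same plan:

1. We scatter rare pulses over $\mathbb Z$, each large enough to displace the average.
2. We add a bounded background which brings the correlations below $\rho$.
3. We choose the pulses so that infinitely many of them occur at the right times.

Peaks spread over many dyadic scales go back to the divergence examples of Menshov [M]. The second step uses the sine transform from Krivine's work on Grothendieck's inequality [Kr].

### 3.1. Pulses with Prescribed Autocorrelations

In this subsection we assume (R2). Spectral densities and convolutions refer to normalised Lebesgue measure on the circle $[-\pi,\pi]$. Set $\nu(\vartheta)=v_i$ on the band $2^{-i-1}<|\vartheta|/\pi\le2^{-i}$, $i\ge0$.

The Fejér kernel
$$
F_j(\vartheta)=2^{-j}\frac{\sin^2(2^j\vartheta/2)}{\sin^2(\vartheta/2)}
$$
has Fourier coefficients $(1-|m|2^{-j})_+$. On the $i$-th band,
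$$
F_j\asymp2^j\quad(j\le i),\qquad F_j\lesssim2^{2i-j}\quad(j>i). \tag{3.1}
$$

**Lemma 3.1.** *There is an even integrable function $f\asymp\nu$ with $f*f\le f/4$, whose Fourier coefficients satisfy $0\le R(m)\le\rho(|m|)/4$.*

*Proof.* Let $f_0=1+\sum_{j\ge0}\rho(2^j)F_j$. By (R2) it is integrable, and its Fourier coefficients are non-negative and $\lesssim\rho(|m|)$. On the $i$-th band, (3.1) and monotonicity of $\rho$ give
$$
f_0\asymp1+\sum_{j\le i}2^j\rho(2^j)\asymp v_i .
$$
The function $\nu$ is non-increasing in $|\vartheta|$, and $\nu(\vartheta/2)\le2\nu(\vartheta)$. If two points of the circle add up to $\vartheta$, one of them has modulus at least $|\vartheta|/2$. Hence $\nu*\nu\le4\|\nu\|_1\nu$, and so $f_0*f_0\lesssim f_0$. A small multiple of $f_0$ has the required properties. ∎

**Lemma 3.2.** *Let $(Y_m)_{m\in\mathbb Z}$ be centred, stationary and measurable with respect to a $\sigma$-algebra $\mathcal F$, with spectral density $f_Y\le f/2$. From $Y$ and an iid sequence independent of $\mathcal F$ one can construct, equivariantly under the shift, a centred sequence $X$ such that:*

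1. *$|\operatorname{Cov}(X_0,X_m)|\le\rho(|m|)$ and $|X_m|\le\max(1,|Y_m|)$;*
2. *if $|Y_0|\le1$ almost surely, then $X_m\in\{-1,1\}$;*
3. *for every real sequence $u$ supported on $2^i$ consecutive integers,*
$$
\mathbb E\big[\langle u,X-Y/2\rangle^2\,\big|\,\mathcal F\big]\le2v_i\|u\|_2^2 .
$$

*Proof.* The function $f_Q=f-f_Y$ lies between $f/2$ and $f$. Its Fourier coefficients satisfy $|Q(m)|\le Q(0)\le\frac14$. The numbers $\sin(\frac\pi2Q(m))$ are the Fourier coefficients of
$$
\sum_{l\ge0}(-1)^l\frac{(\pi/2)^{2l+1}}{(2l+1)!}f_Q^{*(2l+1)}\ \ge\ \frac\pi2f\Big(\frac12-\sum_{l\ge1}\frac{(\pi/8)^{2l}}{(2l+1)!}\Big)\ \ge\ 0 .
$$
Here we used $f_Q^{*(2l+1)}\le4^{-2l}f$.

Adding the constant $1-\sin(\frac\pi2Q(0))$ gives the spectral density of a stationary Gaussian sequence $G$ with unit variance. Realise $G$ as a two-sided moving average of iid normal variables independent of $\mathcal F$, and put $Z_m=\operatorname{sign}G_m$. The arcsine formula gives
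$$
\mathbb EZ_0Z_m=\tfrac2\pi\arcsin\mathbb EG_0G_m=Q(m)\qquad(m\ne0).
$$
Thus $X'=(Y+Z)/2$ has variance at most $1$ and covariance $R(m)/4$ at every lag $m\neq0$.

If $|Y_0|\le1$ almost surely, let $X_m=\operatorname{sign}(X_m'-\zeta_m)$, with further independent variables $\zeta_m$ uniform on $[-1,1]$. Given $\mathcal F$ and $Z$, the $X_m$ are then independent with means $X_m'$, so covariances at non-zero lags are unchanged. Otherwise let $X=X'$. This proves properties 1 and 2.

The spectral density of $Z$ is at most $1+f$, so $\mathbb E\langle u,Z\rangle^2\le(1+2v_i)\|u\|_2^2$. Rounding adds at most $\|u\|_2^2$ to the conditional second moment. Since $(1+2v_i)/4+1\le2v_i$, property 3 follows. ∎

We now construct $Y$. On $\mathbb Z$, let
$$
\psi_i=2^{-i}\big(\mathbf 1_{(0,2^i]}-\mathbf 1_{(-2^i,0]}\big).
$$
A *pulse system* is a family of types $k$, indexed by a subset of $\mathbb N$. Each type has a rate $r_k\in[0,1]$, a width $W_k=2^{\iota_k}$ and a shape
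$$
\phi_k=\sum_{i=0}^{\iota_k}h_{k,i}\psi_i,\qquad h_{k,i}\ge0 .
$$
We set $h_{k,i}=0$ for $i>\iota_k$.

Declare each pair $(k,t)$, $t\in\mathbb Z$, a *candidate* with probability $r_k$, and attach a fair sign $\sigma_{k,t}$ to it. All these choices are independent, and they generate $\mathcal F$. A candidate $(k,t)$ is *retained* unless there is another candidate $(l,s)$ with $W_l\ge W_k$ and $|s-t|<2W_l$.

The intervals $(t-W_k,t+W_k]$ of retained candidates are pairwise disjoint. Hence
$$
Y_m=\sum_{(k,t)\text{ retained}}\sigma_{k,t}\,\phi_k(m-t)
$$
has at most one non-zero term and defines a stationary sequence.

**Lemma 3.3.** *There is $\kappa\in(0,\frac12]$, depending only on $\rho$, such that $Y$ satisfies the assumptions of Lemma 3.2 whenever*
$$
\sum_kr_kh_{k,i}^2\le\kappa v_i\qquad\text{for all }i. \tag{3.2}
$$

*Proof.* Retention does not depend on the signs. For finitely supported $u$, orthogonality of the signs and Parseval's identity give
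$$
\mathbb E|\langle u,Y\rangle|^2\le\sum_kr_k\sum_t|\langle u,\phi_k(\cdot-t)\rangle|^2=\int|\hat u|^2\sum_kr_k|\hat\phi_k|^2 .
$$
On the $i$-th band, $|\hat\psi_j|=2|\sin(\vartheta/2)|F_j\lesssim2^{-|i-j|}$ by (3.1). Minkowski's inequality and $v_j\le2^{|i-j|}v_i$ yield
$$
\Big(\sum_kr_k|\hat\phi_k|^2\Big)^{1/2}\le\sum_j\sqrt{\kappa v_j}\,|\hat\psi_j|\lesssim\sqrt{\kappa v_i}.
$$
For small $\kappa$ we get $\mathbb E|\langle u,Y\rangle|^2\le\frac12\int|\hat u|^2f$ for all trigonometric polynomials $\hat u$. So $Y$ is square integrable, and its spectral measure has a density bounded by $f/2$. It is centred by symmetry. ∎

Assume (3.2), and let $X$ be the sequence from Lemma 3.2. For a type $k$ and $t\in\mathbb N$, set $t'=t+W_k$ and $u_m=\mathbf 1_{(t,t']}(m)\,b_m/A_{t'}$. Then
$$
U_{k,t}:=\langle u,X\rangle=\widehat\tau_{t'}-\frac{A_t}{A_{t'}}\widehat\tau_t,\qquad\text{so}\qquad|U_{k,t}|\le|\widehat\tau_t|+|\widehat\tau_{t'}|. \tag{3.3}
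$$
Suppose that $\langle u,\phi_k(\cdot-t)\rangle\ge d>0$. On the event that $(k,t)$ is retained, we have $|\langle u,Y/2\rangle|\ge d/2$. Chebyshev's inequality then gives, on this event,
$$
\mathbb P\big(|U_{k,t}|\ge d/4\,\big|\,\mathcal F\big)\ge1-32\,v_{\iota_k}\|u\|_2^2/d^2. \tag{3.4}
$$

**Lemma 3.4.** *Assume (3.2). Let $T_k\subset\mathbb N$ be finite sets with*
$$
\sum_kr_k|T_k|=\infty,\qquad\sum_kr_k|T_k|\sum_{l:\,W_l\ge W_k}r_lW_l<\infty. \tag{3.5}
$$
*Suppose that $\langle u,\phi_k(\cdot-t)\rangle\ge d_k>0$ and $v_{\iota_k}\|u\|_2^2=o(d_k^2)$ as $k\to\infty$, uniformly in $t\in T_k$. Then, almost surely, $|U_{k,t}|\ge d_k/4$ for infinitely many pairs $(k,t)$ with $t\in T_k$.*

*Proof.* By the second Borel–Cantelli lemma, infinitely many of these pairs are candidates. Given that $(k,t)$ is a candidate, it is discarded with probability at most $4\sum_{l:W_l\ge W_k}r_lW_l$. By (3.5), only finitely many of these candidates are discarded.

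Condition on $\mathcal F$. Along the infinitely many retained pairs, the probabilities in (3.4) tend to $1$. Hence infinitely many of the corresponding events occur, with conditional probability $1$. ∎

For regular data we use the following computation. Put $H_n=\varepsilon_nL_n$, and consider a type with $\iota_k=I_n$ and $\sum_ih_{k,i}=H_n$. If $n<t\le2n$, then $t'\le4n$. For large $n$ and $t<m\le t'$,
$$
u_m=a_m\prod_{m<l\le t'}(1-a_l)\asymp a_n,
$$
because the product has at most $2/a_n$ factors, each with $a_l\asymp a_n$. On $(0,W_k]$ the shape $\phi_k$ is non-negative with sum $H_n$. With (R3) we obtain
$$
\langle u,\phi_k(\cdot-t)\rangle\gtrsim\varepsilon_n,\qquad v_{I_n}\|u\|_2^2\lesssim a_nv_{I_n}=o(\varepsilon_n^2). \tag{3.6}
$$

### 3.2. The Case of Trajectories

Assume that the data are regular and that (T) fails. Fix $\delta=2^{-l}<1-p$ with $l\in\mathbb N$, and put $J_n'=J_n(\delta D_n)$. By Lemma 2.4, (T) also fails for the sets $J_n'$.

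In a stationary example, pulses aimed at different times must share the budget (3.2). A suitable allocation comes from the Lagrange multipliers associated with (T).

**Lemma 3.5.** *For all $N$ and $i_0$, there are a finite set $\mathcal N$ of integers $n\ge N$, numbers $\mu_n>0$, and numbers $h_{n,i}\ge0$ which vanish unless $i\in J_n'$ and $i\ge i_0$, such that*
$$
\sum_{n\in\mathcal N}\mu_n=1,\qquad\sum_ih_{n,i}=H_n\quad(n\in\mathcal N),\qquad\sum_{n\in\mathcal N}\frac{\mu_n}nh_{n,i}^2\le v_i\quad(i\ge0).
$$

*Proof.* Enlarge $N$ so that $I_n\ge i_0$ for $n\ge N$, and let $E_n=J_n'\cap[i_0,\infty)$. For $N'\ge N$, consider the problem
$$
\text{minimise }\sum_ic_i\quad\text{subject to}\quad s_n\sum_{i\in E_n}\frac{v_i}{c_i}\le1\quad(N\le n\le N').
$$
Its variables are the $c_i>0$ with $i\in E_N\cup\dots\cup E_{N'}$. The constraints force $c_i\ge s_nv_i$ for $i\in E_n$, so a minimiser exists.

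We claim that the minimal values are unbounded in $N'$. Otherwise a diagonal argument and Fatou's lemma give a summable sequence satisfying the constraints for all $n\ge N$. Then $s_n\le c_{I_n}$ is bounded, so the finitely many indices $i<i_0$ do not affect (T). Setting $c_i=2^{-i}$ for the unused indices would verify (T) for $J_n'$, a contradiction.

Choose $N'$ with minimal value at least $1$, and let $c$ be a minimiser. The problem is convex and strictly feasible. By the Karush–Kuhn–Tucker theorem there are $\mu_n\ge0$, vanishing unless the $n$-th constraint is an equality, such that
$$
c_i^2=v_i\sum_{n:\,i\in E_n}\mu_ns_n .
$$
Dividing by $c_i$ and summing over $i$ gives $\sum_n\mu_n=\sum_ic_i\ge1$.

Let $\mathcal N=\{n:\mu_n>0\}$, and put $h_{n,i}=H_ns_nv_i/c_i$ for $i\in E_n$. Then $\sum_ih_{n,i}=H_n$ for $n\in\mathcal N$. Since $H_n^2s_n=n$, every index $i$ of the problem satisfies
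$$
\sum_{n\in\mathcal N}\frac{\mu_n}nh_{n,i}^2=\frac{v_i^2}{c_i^2}\sum_{n:\,i\in E_n}\mu_ns_n=v_i .
$$
Finally, divide the $\mu_n$ by their sum. ∎

*Proof of Theorem 2.8, part 2.* Apply Lemma 3.5 repeatedly to obtain disjoint sets $\mathcal N_1,\mathcal N_2,\dots$. In step $j$, take $i_0$ larger than every $I_n$ used before. Take $N$ larger than every $n$ used before, and so large that
$$
n^{\delta-1}2^{I_n}\le2^{-j}\qquad(n\ge N).
$$
This is possible by (R1), because $\delta<1-p$.

The types are the integers $n\in\bigcup_j\mathcal N_j$, with the heights $h_{n,i}$ from the lemma and
$$
\iota_n=I_n,\qquad r_n=\kappa\mu_n/n,\qquad T_n=(n,2n]\cap\mathbb N .
$$
Different steps use disjoint sets of scales, so (3.2) holds. Moreover,
$$
\sum_{n\in\mathcal N_j}r_n|T_n|=\kappa,\qquad\sum_{n\in\mathcal N_j}r_nW_nn^\delta\le2^{-j}. \tag{3.7}
$$
Widths increase strictly from one step to the next, so (3.7) implies (3.5). By (3.6), Lemma 3.4 applies with $d_n\asymp\varepsilon_n$. Together with (3.3) and $\varepsilon_t\asymp\varepsilon_{t'}\asymp\varepsilon_n$, it gives $\limsup|\widehat\tau_n|/\varepsilon_n>0$ almost surely.

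It remains to check the tails. Iterating $B_{m^2}\le B_m^2$ gives $B_n^\delta\le B_{\lceil n^\delta\rceil}$, and therefore
$$
\|\phi_n\|_\infty\le H_n2^{-\min J_n'}\le\varepsilon_n(B_n/\varepsilon_n)^\delta\le B_{\lceil n^\delta\rceil}.
$$
A pulse of type $n$ thus exceeds $B_m$ for at most $n^\delta$ indices $m$. Such a pulse covers the origin with probability at most $2r_nW_n$. By Lemma 3.2 and (3.7),
$$
\sum_m\mathbb P(|X_0|>B_m)\le\sum_m\mathbb P(|Y_0|>B_m)\le2\sum_nr_nW_nn^\delta<\infty .
$$
If $B\equiv1$, then $|Y_0|\le1$, and $X$ takes values in $\{-1,1\}$.

All the independent variables attached to a site $t\in\mathbb Z$ can be encoded in one uniform variable on $[0,1]$. The construction commutes with the shift, so $X_n=g\circ\theta^{n-1}$ with $g=X_1$. ∎

### 3.3. The Non-Stationary Case

Without stationarity, each block of time can use the entire budget.

*Proof of Theorem 2.7, part 2.* For each $n\in\{1,4,16,\dots\}$, consider the pulse system with a single type, given by
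$$
\iota=I_n,\qquad h_i=\frac{H_n\sqrt{v_i}}{\sum_{j\in J_n}\sqrt{v_j}}\,\mathbf 1_{J_n}(i),\qquad r=\kappa\min(1/n,\Theta_n).
$$
It satisfies (3.2), and $\|\phi\|_\infty\le\varepsilon_n2^{D_n}=B_n$. Let $X^{(n)}$ be the resulting sequences, constructed independently for different $n$. Put $X_m=X_m^{(n)}$ for $n<m\le4n$, and let $X_1$ be an independent fair sign. Then $|X_m|\le B_m$ and $X\in\mathcal O(\rho,B)$.

Since $W<2n$, a given position carries a retained candidate with probability at least $r(1-r)^{8n}$. Requiring in addition that it be the only candidate in $(n,2n]$ makes these events disjoint. Hence some $t\in(n,2n]$ carries a retained candidate with probability at least $nr(1-r)^{9n}\gtrsim nr$.

Write $U_t$ for the quantity in (3.3). By (3.4) and (3.6), there is $c>0$ such that, for large $n$,
$$
\mathbb P\Big(\max_{n<t\le2n}|U_t|\ge c\,\varepsilon_n\Big)\gtrsim\min(1,n\Theta_n).
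$$
This event depends only on the $X_m$ with $n<m\le4n$. The events for different $n$ are therefore independent, and by (2.3) their probabilities have infinite sum. The second Borel–Cantelli lemma and (3.3) finish the proof. ∎

### 3.4. Square Summability and the Case $p=\frac12$

Under the assumptions on the observations made in [KS], the admissible weights can be characterised without any regularity. The first part below is essentially due to Etemadi [E].

**Theorem 3.6.** *Let $(b_n)$ be any positive non-decreasing sequence with $a_n\to0$.*

1. *If $\sum a_n^2<\infty$ and $\sum\rho(m)<\infty$, then $\widehat\tau_n\to\eta$ almost surely for every $X\in\mathcal O(\rho,1)$ that is bounded from below.*
2. *If $\sum a_n^2=\infty$, there is an observable $g$ of the Bernoulli shift such that the $X_n=g\circ\theta^{n-1}$ are pairwise independent fair signs and $\widehat\tau_n$ diverges almost surely.*

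*In particular, part 2 applies to $p$-EMA with $p=\frac12$.*

*Proof.* 1. We may assume $X_n\ge0$. Fix $y>1$, and for large $k$ let $m_k$ be the largest $n$ with $A_n\le y^k$. Since $a_n\to0$, we have $A_{m_k}\sim y^k$. Thus
$$
\sum_k\operatorname{Var}\widehat\tau_{m_k}\lesssim\sum_ky^{-2k}\sum_{n:\,A_n\le y^k}b_n^2\lesssim\sum_na_n^2<\infty ,
$$
and $\widehat\tau_{m_k}\to\eta$ almost surely. As $A_n\widehat\tau_n$ is non-decreasing, we get $\eta/y\le\liminf\widehat\tau_n\le\limsup\widehat\tau_n\le y\eta$. Let $y\downarrow1$ along a sequence.

2\. Take $\rho=\mathbf 1_{\{0\}}$, so that $v_i=1$. The sets $T_k=\{n:I_n=k\}$ are finite, and $\sum_k4^{-k}|T_k|=\infty$. For $k\ge1$ with $T_k\neq\emptyset$, define a type by
$$
\iota_k=k,\qquad\phi_k=2^k\psi_k,\qquad r_k=\kappa\min(4^{-k},1/|T_k|).
$$
Then (3.2) holds and $|Y_0|\le1$. So the $X_n$ are uncorrelated fair signs, and hence pairwise independent. Condition (3.5) follows from $r_k|T_k|=\kappa\min(4^{-k}|T_k|,1)$ and $r_kW_k\le2^{-k}$.

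For $t\in T_k$ we have $A_{t'}\ge A_t+2^kb_t\ge2A_t$. Consequently,
$$
\langle u,\phi_k(\cdot-t)\rangle=1-A_t/A_{t'}\ge\tfrac12,\qquad\|u\|_2^2\le a_{t'}\to0 .
$$
Lemma 3.4 and (3.3) give $\limsup|\widehat\tau_n|\ge\frac1{16}$ almost surely. Since $\mathbb E\widehat\tau_n^2\le a_n\to0$, we also have $\liminf|\widehat\tau_n|=0$ almost surely. ∎

A related phenomenon was found by Szynal [S], who showed that the Hsu–Robbins theorem on complete convergence fails under pairwise independence.

## 4. Implications for $p$-EMA and Related Gains

### 4.1. A Series Test

**Corollary 4.1.** *Assume (R1), and put $\lambda_n=s_n\sum_{i\in J_n}v_i$. Then (T) implies*
$$
\sum_n\frac{\lambda_n}{n}=\sum_n\frac{a_n^2}{\varepsilon_n^2}\sum_{i\in J_n}v_i<\infty. \tag{4.1}
$$
*If $(\lambda_n)$ is comparable to a monotone sequence, then (T) and (4.1) are equivalent.*

*Proof.* Assume (T). The probability weights $q_i=v_i/\sum_{j\in J_n}v_j$ on $J_n$ are non-decreasing. They are therefore a convex combination of uniform distributions on intervals ending at $I_n$. With $c^*$ from (2.1), the power mean inequality gives
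$$
\lambda_n\lesssim\Big(\sum_{i\in J_n}\frac{q_i}{c_i}\Big)^{-1}\le\Big(\sum_{i\in J_n}q_i\sqrt{c_i}\Big)^2\le c_{I_n}^* .
$$
By (R1), $\sum_{n:I_n=i}1/n$ is bounded in $i$. Since $c^*$ is summable, (4.1) follows.

Conversely, under (4.1) the monotone sequence must be non-increasing. Then $c_i=\lambda_{\lceil2^{i-1}\rceil}$ is summable by condensation. If $i\in J_n$, then $n\ge L_n>2^{i-1}$, so $\lambda_n\lesssim c_i$. This gives (T). ∎

The sequence $B_n$ grows at most polynomially, so $|J_n|\asymp\log(2B_n/\varepsilon_n)$ under (R1) and (R3). For summable $\rho$ and $\varepsilon_n=1$, conditions (4.1) and (N) therefore read
$$
\sum_na_n^2\log(2B_n)<\infty\qquad\text{and}\qquad\sum_na_n^2\log^2(2B_n)<\infty .
$$
Here $\rho$ need not satisfy (R2). The sufficiency proofs use at most $v_{i+1}\lesssim v_i$, and the counterexamples for $\mathbf 1_{\{0\}}$ satisfy every correlation bound. This proves the table in Section 1 for gains satisfying (R1), where in the column for trajectories $na_n^2\log(2B_n)$ is assumed comparable to a monotone sequence.

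For example, take summable correlations and
$$
a_n=(n\log n)^{-1/2}(\log\log n)^{-\gamma}.
$$
Convergence along trajectories is guaranteed exactly for $\gamma>\frac12$ if $g$ is bounded from below, and exactly for $\gamma>1$ if $g^-$ has an exponential moment. It is guaranteed for no $\gamma$ if one only knows that $g\in L_q$ for a given finite $q\ge2$. The positive statement for exponential tails lies outside the conditions of Etemadi, Rademacher–Menshov and Cuny recalled in Section 1.

### 4.2. Convergence and Rates for $p$-EMA

**Corollary 4.2.** *Let $p\in(\frac12,1]$, and let $X_n=g\circ\theta^{n-1}$ with $g\in L_2$ and $\theta$ measure preserving. Then $p$-EMA converges almost surely to $\mathbb Eg$ if*
$$
\sum_{m\ge1}m^{1/p-2}\,|\operatorname{Cov}(X_1,X_{1+m})|<\infty .
$$
*Conversely, let $p\in(\frac12,1)$, and let $\rho$ satisfy (R2) and $\sum_{m\ge1}m^{1/p-2}\rho(m)=\infty$. Then convergence to the mean fails almost surely for some $\{-1,1\}$-valued observable of the Bernoulli shift whose correlations are bounded by $\rho$.*

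*Proof.* Let $\varepsilon_n=1$ and $\alpha=2-1/p>0$, so that $s_n\asymp2^{-\alpha I_n}$. Every $i\ge0$ occurs as some $I_n$, so (T) forces $c_i\gtrsim v_i2^{-\alpha i}$. On the other hand, $c_i=v_i2^{-\alpha i}$ satisfies $s_n\sum_{i\le I_n}v_i/c_i\lesssim1$.

Hence, for every $B$, condition (T) is equivalent to $\sum_iv_i2^{-\alpha i}<\infty$, that is, to $\sum_{m\ge1}m^{-\alpha}\rho(m)<\infty$. Apply Theorem 2.8, with $B_n=n$ for the first statement and $B\equiv1$ for the second. ∎

Sufficient conditions of this second-order type are in the spirit of [G1, G2]. The converse shows that neither strict stationarity nor boundedness of the observable allows a weaker one.

The theorem also gives the exact rates. Let $p\in(\frac12,1)$, $\rho(m)=(1+m)^{-\beta}$, and
$$
\varepsilon_n=(\log\log n)^\gamma\cdot\begin{cases}n^{1/2-p}\log n,&\beta>1,\\ n^{1/2-p}(\log n)^{3/2},&\beta=1,\\ n^{(1-p-p\beta)/2}(\log n)^{1/2},&1/p-1<\beta<1.\end{cases}
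$$
In each case the data are regular, and $\lambda_n\asymp(\log n)^{-1}(\log\log n)^{-2\gamma}$ for every $B$. By Theorem 2.8 and Corollary 4.1, $\widehat\tau_n-\eta=o(\varepsilon_n)$ is guaranteed along trajectories if and only if $\gamma>\frac12$, even among bounded observables. For $\beta>1$, the upper bound also follows from [C].

## 5. Conclusion

Almost sure convergence of (1.1) is decided on the time scales between $\varepsilon_n/(a_nB_n)$ and $1/a_n$. The lower tail fixes the number of these scales, and the autocorrelations fix the variance available on each. For regular data this yields an exact criterion along trajectories and a more restrictive one without stationarity. Under the assumptions of Köhne and Schiela, square summability of the gains is exactly the right condition, as they expected, and $p=\frac12$ is not admissible.

Apart from Theorem 3.6, necessity is proved only for regular data. In particular, it is not claimed for gains close to $1/n$, where Birkhoff's theorem gives convergence of the arithmetic mean without any rate of decay of correlations.

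## References

[BT] N. H. Bingham, G. Tenenbaum, *Riesz and Valiron means and fractional moments*, Math. Proc. Cambridge Philos. Soc. 99 (1986), 143–149.

[C] C. Cuny, *Pointwise ergodic theorems with rate and application to limit theorems for stationary processes*, arXiv:0904.0185.

[E] N. Etemadi, *Stability of sums of weighted nonnegative random variables*, J. Multivariate Anal. 13 (1983), 361–365.

[G1] V. F. Gaposhkin, *Convergence of series connected with stationary sequences*, Math. USSR-Izv. 9 (1975), 1297–1321.

[G2] V. F. Gaposhkin, *Summability of stationary sequences by Riesz methods*, Math. Notes 57 (1995), 450–456.

[KS] F. Köhne, A. Schiela, *An Exponential Averaging Process with Strong Convergence Properties*, arXiv:2505.10605.

[Kr] J.-L. Krivine, *Constantes de Grothendieck et fonctions de type positif sur les sphères*, Adv. Math. 31 (1979), 16–30.

[L] Y. W. Lee, *Exact universal normalizations for the Gál–Koksma lemma*, arXiv:2609.18198.

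[M] D. Menchoff, *Sur les séries de fonctions orthogonales*, Fund. Math. 4 (1923), 82–105.

[N] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, S. T. Maguluri, *Almost Sure Convergence of Nonlinear Stochastic Approximation: An Interplay of Noise and Step Size*, arXiv:2602.10580.

[S] D. Szynal, *On complete convergence for some classes of dependent random variables*, Ann. Univ. Mariae Curie-Skłodowska Sect. A 47 (1993).

[T] K. Tandori, *Bemerkung zum Gesetz der großen Zahlen*, Period. Math. Hungar. 2 (1972), 33–39.

[ZW] O. Zhao, M. Woodroofe, *Law of the iterated logarithm for stationary processes*, Ann. Probab. 36 (2008), 127–142.
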